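\documentclass[journal]{IEEEtran}
\usepackage{amsmath,mathtools,amsfonts,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the KDF Funnel-Control Theorem for Diagonal Gains and Locally Bounded Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the tracking theorem behind KDF, the motion-planning framework of Verginis, Dimarogonas, and Kavraki. The theorem concerns high-order systems with translational and rotational joints and unknown dynamics, whose input matrices have uniformly positive definite symmetric part. The original proof shows that certain barrier functions decrease near the funnel boundary. We show only that they grow at most linearly in time. This takes one identity and one completed square, which are the same for both joint types and for all stages of the design. Like the original proof, ours uses diagonal gain matrices and dynamics that are locally bounded jointly in state and time. The printed statement omits these two conditions, and we show by counterexamples that neither can be dropped. The reference and the funnels need only be Lipschitz.
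\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{unnel} control, together with the closely related prescribed performance control, keeps a tracking error within time-varying bounds chosen by the user, despite uncertain dynamics \cite{irs,br08,survey}. The KDF framework \cite{kdf} applies it to motion planning: a geometric planner finds a path with some clearance, and a funnel controller holds the robot within that clearance. The safety of the scheme rests on one result, \cite[Theorem~1]{kdf}, according to which the errors stay in their funnels and the closed-loop signals stay bounded for the duration of the motion.\footnote{All references to statements and equations of \cite{kdf} are to the arXiv version.} The framework has recently been developed further in \cite{wullt}.

In this paper we give a simpler proof of that theorem, for the same controller. Apart from calculus, the proof uses only the existence of maximal solutions of ordinary differential equations.

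The usual analysis of a funnel controller finds a layer near the boundary in which the feedback dominates the unknown terms, so that some measure of the error decreases there. This is the method of \cite{br14} for cascades of scalar systems, and it is also used in recent work on barrier functions \cite{lanza25} and on Riemannian manifolds \cite{kb}. The proof in \cite{kdf}, which is the only one we know for this controller, follows the same route, and the rotational joints make it laborious. The dissipation is first bounded from below through a trigonometric estimate. It is then expressed through an auxiliary vector that contains square roots of the normalized errors, and this vector is compared with the transformed errors by a logarithmic inequality. Finally, an ultimate-boundedness theorem \cite[Theorem~4.18]{khalil} is applied. The later stages need a second computation. The high-order results of \cite{mehdifar,lanza26} concern other control laws.

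Our starting point is that no decrease is needed. A barrier whose derivative is bounded above cannot become infinite in finite time. The resulting proof has the following features:
\begin{enumerate}
\item The dissipation is never compared with the barrier or with the errors. The boundary layer, the estimates listed above, and the ultimate-boundedness theorem all drop out.
\item By the identity $1-\cos s=\sin s\,\tan(s/2)$, the motion of a rotational funnel acts exactly as a bounded disturbance on the error velocity. Hence one computation covers both joint types and all stages.
\item The induction carries a single property: a stage that receives a Lipschitz reference passes a Lipschitz reference to the next stage.
\end{enumerate}

Several ingredients come from earlier work. The barrier functions are those of \cite{kdf}, and the stage-by-stage analysis of a maximal solution follows \cite{br14,kdf}; see also \cite[Lemma~13]{lanza26}. The reading of such feedback laws as barrier gradients appears in \cite{namerikawa,mehdifar}, and barrier Lyapunov functions are studied in \cite{tee}. That a barrier may be allowed to grow is the idea behind the reciprocal barriers of \cite{ames}. Completing the square against a disturbance is the nonlinear damping device of \cite{kkk}. Our contribution is to observe that, with the identity above, these ingredients alone prove the theorem.

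Two conditions are used in the proof in \cite{kdf} but are missing from its hypotheses: the gain matrices are diagonal, and the dynamics are locally bounded jointly in state and time. We assume both, and Section~\ref{sec:examples} shows that the statement is false if either is omitted. In all other respects our hypotheses are the same as, or weaker than, those of \cite{kdf}.

\section{Problem Formulation}\label{sec:pf}

The configuration $q_1\in\mathbb{R}^n$ consists of $n_{tr}$ translational coordinates followed by $n-n_{tr}$ angles. We lift the angles to the real line, so that functions on the circle become $2\pi$-periodic functions. The dynamics are
\begin{equation}\label{eq:dynamics}
\dot q_i=f_i(\bar q_i,t)+g_i(\bar q_i,t)\,q_{i+1},\quad i\in\{1,\dots,k\},
\end{equation}
where $\bar q_i\coloneqq(q_1,\dots,q_i)\in\mathbb{R}^{ni}$ and $q_{k+1}\coloneqq u\in\mathbb{R}^n$ is the input. The maps $f_i$, $g_i$ are unknown and $2\pi$-periodic in the angles.

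\begin{assumption}\label{ass:dyn}
The maps $f_i$, $g_i$ are continuous in $\bar q_i$, measurable in $t$, and bounded on bounded subsets of $\mathbb{R}^{ni}\times\mathbb{R}_{\ge0}$.
\end{assumption}

\begin{assumption}\label{ass:g}
There is $\lambda>0$ such that $g_i+g_i^\top\succeq\lambda I_n$ everywhere, for every $i$.
\end{assumption}

Assumption~\ref{ass:g} is that of \cite{kdf}. In place of Assumption~\ref{ass:dyn}, \cite{kdf} asks for continuous differentiability in the state, piecewise continuity in time, and boundedness in time at each fixed state. Its proof then takes $f_i$, $g_i$ to be bounded along bounded trajectories, which is what our joint bound expresses. The bound is automatic if, for instance, $f_i$, $g_i$ are jointly continuous.

Fix $t_0\ge0$ and $0<t_f<\infty$. On $[t_0,t_0+t_f]$ we are given a reference $q_{\mathrm d}$ and funnel functions $\rho_{i,m}$, for $i\in\{1,\dots,k\}$ and $m\in\{1,\dots,n\}$. We call the pair $(i,m)$ \emph{angular} if $i=1$ and $m>n_{tr}$, and \emph{linear} otherwise.

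\begin{assumption}\label{ass:data}
The functions $q_{\mathrm d}$ and $\rho_{i,m}$ are Lipschitz. There are constants with $0<\underline\rho_{i,m}\le\rho_{i,m}(t)\le\bar\rho_{i,m}$ for all $t$, and $\bar\rho_{i,m}<2$ for angular pairs.
\end{assumption}

The smooth references and funnels of \cite{kdf} satisfy Assumption~\ref{ass:data}. With $e_1\coloneqq q_1-q_{\mathrm d}$, the control objective is as follows.

\begin{problem}\label{prob}
Without using $f_i$ or $g_i$, keep all closed-loop signals bounded on $[t_0,t_0+t_f]$ and ensure there that
\begin{subequations}\label{eq:goal}
\begin{align}
|e_{1,m}(t)|&<\rho_{1,m}(t), && m\le n_{tr},\\
1-\cos e_{1,m}(t)&<\rho_{1,m}(t), && m>n_{tr}.
\end{align}
\end{subequations}
\end{problem}

\section{Main Results}

Section~\ref{sec:design} writes the controller of \cite{kdf} as a single formula, and Section~\ref{sec:guarantees} states that it solves Problem~\ref{prob}.

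\subsection{Control Design}\label{sec:design}

To each pair $(i,m)$ we attach an error measure $h$, a barrier $b$, and an auxiliary function $\theta$, according to its type:
\begin{equation*}
\renewcommand{\arraystretch}{1.7}
\begin{array}{l|ccc}
 & h(s) & b(x) & \theta(s)\\ \hline
\text{linear} & s & \frac12\big(\ln\frac{1+x}{1-x}\big)^2 & s\\
\text{angular} & 1-\cos s & \ln\frac{1}{1-x} & \tan\frac s2
\end{array}
\end{equation*}
Here $x\in(-1,1)$ in the linear case and $x\in[0,1)$ in the angular case. The type will always be clear from the argument. In both cases $b$ is smooth and nonnegative, $b(x)\to\infty$ as $|x|\to1$, and
\begin{equation}\label{eq:factor}
h(s)=h'(s)\,\theta(s),
\end{equation}
where $|s|<\pi$ in the angular case.

Choose gains $\kappa_{i,m}>0$ and set $\alpha_0\coloneqq q_{\mathrm d}$. For $i=1,\dots,k$ in turn, define
\begin{subequations}\label{eq:control}
\begin{align}
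e_i&\coloneqq q_i-\alpha_{i-1},\qquad \xi_{i,m}\coloneqq\frac{h(e_{i,m})}{\rho_{i,m}},\\
\alpha_{i,m}&\coloneqq-\kappa_{i,m}\,b'(\xi_{i,m})\,\frac{h'(e_{i,m})}{\rho_{i,m}},\label{eq:alpha}
\end{align}
\end{subequations}
and apply $u\coloneqq\alpha_k$.

This is the protocol \cite[(6)--(12)]{kdf} with the gain matrices $K_i=\operatorname{diag}(\kappa_{i,1},\dots,\kappa_{i,n})$. Indeed, for a linear pair that protocol uses $\varepsilon=\ln\frac{1+\xi}{1-\xi}$ and $r=\frac{2}{1-\xi^2}$, and \eqref{eq:alpha} equals $-\kappa r\varepsilon/\rho$. For an angular pair it uses $\varepsilon=\ln\frac1{1-\xi}$ and $r=\frac1{1-\xi}$, and \eqref{eq:alpha} equals $-\kappa r\sin(e)/\rho$.

\subsection{Closed-Loop Guarantees}\label{sec:guarantees}

A \emph{solution} is a locally absolutely continuous trajectory along which \eqref{eq:control} is defined and \eqref{eq:dynamics} holds almost everywhere. The \emph{closed-loop signals} are $q_i$, $e_i$, $\xi_{i,m}$, $\alpha_i$, $u$, and the quantities $\varepsilon$, $r$ above.

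\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:dyn}--\ref{ass:data} hold, and let $|\xi_{i,m}(t_0)|<1$ for all $i,m$. Then the closed loop \eqref{eq:dynamics}, \eqref{eq:control} has a solution, and every solution extends to the whole of $[t_0,t_0+t_f]$. On this interval $|\xi_{i,m}|<1$ for all $i,m$, so that \eqref{eq:goal} holds, and all closed-loop signals are continuous and bounded.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Piecewise-linear paths]
In \cite{kdf} the reference is $k$ times continuously differentiable. Theorem~\ref{th:main} admits Lipschitz references, as is customary for relative degree one \cite{irs}. A piecewise-linear path traversed at bounded speed can therefore be tracked without smoothing, and the input remains continuous.
\end{remark}

Theorem~\ref{th:main}, like \cite[Theorem~1]{kdf}, concerns a finite horizon. The boundary-layer method also yields bounds that hold for all time. These are not lost here, since one convexity inequality recovers them.

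\begin{corollary}\label{cor}
Let the hypotheses of Theorem~\ref{th:main} hold with $[t_0,\infty)$ in place of $[t_0,t_0+t_f]$. Suppose also that the translational part of $q_{\mathrm d}$ is bounded, and that $f_i$, $g_i$ are bounded on $C\times\mathbb{R}_{\ge0}$ for every compact $C\subset\mathbb{R}^{ni}$. Then every solution extends to $[t_0,\infty)$, $\sup_{t\ge t_0}|\xi_{i,m}(t)|<1$ for all $i,m$, and all closed-loop signals are bounded, with angles taken modulo $2\pi$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Counterexamples}\label{sec:examples}

This section shows that the two conditions we have made explicit cannot be removed. It is not used in the proof of Theorem~\ref{th:main}.

In both examples $k=2$, $t_0=0$, $t_f=2$, $q_{\mathrm d}\equiv0$, $\rho_{i,m}\equiv1$, and $g_1=K_1=I_n$. Let
\begin{equation*}
\phi(x)\coloneqq\frac{2}{1-x^2}\ln\frac{1+x}{1-x},
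\end{equation*}
applied to vectors componentwise, so that $u=-K_2\phi(e_2)$. Suppose that $y:[0,\tau)\to(-1,1)^n$ has a limit at $\tau\le1$ and solves
\begin{equation}\label{eq:reduced}
\dot y=f_2(y,t)-g_2K_2\phi(y).
\end{equation}
Put $f_1(t)\coloneqq-y(t)$, continued by its limit for $t\ge\tau$. This function is continuous and bounded. Then $q_1\equiv0$, $q_2=y$ solves the closed loop on $[0,\tau)$, with $\alpha_1\equiv0$ and $u=-K_2\phi(y)$. It remains to make this input unbounded.

\subsection{Non-Diagonal Gains}

In \cite{kdf}, the gains $K_2,\dots,K_k$ may be arbitrary positive definite matrices. The proof there commutes them with varying diagonal matrices, and the experiments use diagonal gains only. In fact \emph{every} non-diagonal $K_2$ fails for some admissible system.

Choose $j$ such that, for the $j$th unit vector $p$, the column $w\coloneqq K_2p$ is not a multiple of $p$. Set
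\begin{equation*}
g_2\coloneqq I_n+c\,(wp^\top-pw^\top),\qquad a\coloneqq-g_2w.
\end{equation*}
Then $g_2+g_2^\top=2I_n$ and $a_j=c(\|w\|^2-w_j^2)-w_j$, so we can choose $c$ with $a_j=1$. Let $\delta\coloneqq1/(2\|a\|)\le\frac12$, and let $y$ solve
\begin{equation*}
\dot y=\phi(y_j)\,a,\qquad y(0)=(1-\delta)p.
\end{equation*}
Since $\dot y_j\ge\phi(\frac12)>1$, the coordinate $y_j$ tends to $1$ at some time $\tau\le\frac12$. The motion is along a line with direction $a$, so $y$ has a limit at $\tau$ and $|y_m|\le\delta|a_m|\le\frac12$ for $m\ne j$. Hence
\begin{equation*}
f_2(t)\coloneqq g_2K_2\big(\phi(y(t))-\phi(y_j(t))\,p\big),
\end{equation*}
continued by its limit for $t\ge\tau$, is continuous and bounded, and \eqref{eq:reduced} holds. The system satisfies both our assumptions and those of \cite{kdf}. However, $u$ differs from $-\phi(y_j)w$ by a bounded term, so $\|u\|\to\infty$ as $t\to\tau$.

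\subsection{Dynamics Bounded Only at Each Fixed State}

Let $n=1$ and $g_2=K_2=1$. Take a smooth function $\chi$ supported in $[-\frac12,\frac12]$ with $\chi(0)=1$, and define
\begin{equation*}
f_2(y,t)\coloneqq(1+\phi(t))\,\chi\Big(\frac{y-t}{1-t}\Big)\quad\text{for }0\le t<1,
\end{equation*}
and $f_2\coloneqq0$ for $t\ge1$. This function is smooth in $y$. For fixed $y$, the argument of $\chi$ tends to $1$ or to $\pm\infty$ as $t\uparrow1$. Thus $f_2(y,\cdot)$ vanishes near $t=1$, and is continuous and bounded. The wording of \cite[Assumption~1]{kdf} is therefore met. However, $y(t)=t$ solves \eqref{eq:reduced} on $[0,1)$, and $u=-\phi(t)$ is unbounded.

\section{Conclusion}

For diagonal gains and locally bounded dynamics, the tracking theorem of KDF follows from one upper bound on the growth rate of a barrier, applied once per stage. The bound treats translational and rotational joints alike and requires no analysis near the funnel boundary. Neither of the two conditions can be omitted.

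\appendices

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We use Carath\'eodory's theorem \cite[Ch.~I, Theorems~5.1 and~5.2]{hale}: if $F(x,t)$ is continuous in $x$, measurable in $t$, and locally bounded on an open set, then $\dot x=F(x,t)$ has a solution from every point of that set, and every solution extends to a maximal one.

Extend all data to $t\in\mathbb{R}$ by freezing time outside $[t_0,t_0+t_f]$. Choose the lifts so that the angular errors start in $(-\pi,\pi)$. They stay there along any solution, since $\bar\rho_{1,m}<2$. Let $\Omega$ be the open set of points $(\bar q_k,t)$ at which the angular errors lie in $(-\pi,\pi)$ and all $|\xi_{i,m}|<1$. On $\Omega$ we have $|e_{i,m}|<\bar\rho_{i,m}$ for linear pairs and $|e_{i,m}|<\arccos(1-\bar\rho_{i,m})<\pi$ for angular pairs. Hence
\begin{equation}\label{eq:apriori}
\text{all } e_{i,m}\text{ and }\theta(e_{i,m})\text{ are bounded on }\Omega.
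\end{equation}

The closed-loop signals are locally Lipschitz functions on $\Omega$, so Carath\'eodory's theorem applies there. Take any maximal solution, defined on $J=[t_0,\tau)$. Along it the signals are locally absolutely continuous, and derivatives below are taken almost everywhere. It suffices to show that $\tau=\infty$, because continuous signals are bounded on $[t_0,t_0+t_f]$. Suppose that $\tau<\infty$.

\textit{Step 1 (energy inequality).} Set
\begin{equation*}
V_i\coloneqq\sum_{m=1}^n\kappa_{i,m}\,b(\xi_{i,m}),\qquad
v_{i,m}\coloneqq\theta(e_{i,m})\frac{\dot\rho_{i,m}}{\rho_{i,m}}.
\end{equation*}
By \eqref{eq:factor}, $\dot\xi_{i,m}=h'(e_{i,m})(\dot e_{i,m}-v_{i,m})/\rho_{i,m}$, so \eqref{eq:alpha} gives $\dot V_i=-\alpha_i^\top(\dot e_i-v_i)$. Writing $q_{i+1}=\alpha_i+e_{i+1}$ in \eqref{eq:dynamics}, with $e_{k+1}\coloneqq0$, we get
\begin{equation}\label{eq:error}
\begin{aligned}
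\dot e_i-v_i&=g_i\alpha_i+d_i,\\
d_i&\coloneqq f_i+g_ie_{i+1}-\dot\alpha_{i-1}-v_i.
\end{aligned}
\end{equation}
By Assumption~\ref{ass:g} and completion of the square,
\begin{equation}\label{eq:energy}
\dot V_i\le-\frac\lambda2\|\alpha_i\|^2-\alpha_i^\top d_i\le\frac{\|d_i\|^2}{2\lambda}.
\end{equation}

\textit{Step 2 (induction).} We claim that every $\alpha_i$ is bounded and Lipschitz on $J$. This holds for $\alpha_0=q_{\mathrm d}$. Assume it for $\alpha_0,\dots,\alpha_{i-1}$. By \eqref{eq:apriori}, the states $q_j=e_j+\alpha_{j-1}$ with $j\le i$ are bounded. Hence so are $f_i$, $g_i$, and $d_i$, by Assumptions~\ref{ass:dyn} and~\ref{ass:data} and \eqref{eq:apriori}. Since $J$ has finite length, \eqref{eq:energy} shows that $V_i$ is bounded, and therefore
\begin{equation}\label{eq:margin}
\sup_{t\in J}|\xi_{i,m}(t)|<1\quad\text{for all }m.
\end{equation}
Now $\alpha_i$ is bounded by \eqref{eq:alpha}, and then $\dot e_i$ is bounded by \eqref{eq:error}. Thus $e_i$ and $\xi_{i,m}$ are Lipschitz. In view of \eqref{eq:margin}, formula \eqref{eq:alpha} is a product of bounded Lipschitz functions, which proves the claim.

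\textit{Step 3 (continuation).} Each $q_i=e_i+\alpha_{i-1}$ is Lipschitz on $J$ and so has a limit at $\tau$. By \eqref{eq:margin}, applied for $i=1,\dots,k$ in turn, the limit point lies in $\Omega$. The solution can be continued from that point, contrary to maximality. Hence $\tau=\infty$. \hfill$\square$

\section{Proof of Corollary \ref{cor}}\label{app:cor}

By Theorem~\ref{th:main}, every maximal solution is defined on $J=[t_0,\infty)$, and \eqref{eq:apriori} and Step~1 hold there. Both barriers have increasing derivative and vanish at $0$, so $b(x)\le xb'(x)$. With $\vartheta_{i,m}\coloneqq\theta(e_{i,m})$, equations \eqref{eq:factor} and \eqref{eq:alpha} turn this into $V_i\le-\alpha_i^\top\vartheta_i$. Adding this to the first inequality in \eqref{eq:energy} and completing the square gives
\begin{equation*}
\dot V_i+V_i\le\frac{\|d_i+\vartheta_i\|^2}{2\lambda}.
\end{equation*}
Since $\vartheta_i$ is bounded, a bound on $d_i$ now bounds $V_i$ on all of $J$. The rest of Step~2 applies as written, except that the lifted angles of $q_{\mathrm d}$ and $q_1$ may be unbounded. This does not affect the bounds on $f_i$, $g_i$, which are periodic in those angles. We obtain \eqref{eq:margin} on $[t_0,\infty)$, and with it the boundedness of all signals. \hfill$\square$

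\end{document}
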